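# Saturation of conjugate gradient iteration in statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient iteration is commonly regarded as free of saturation. Yet its error bounds under general source conditions require the index function to be majorized by a power. This study shows that the requirement is necessary for moderately ill-posed problems with separated singular numbers. The worst case error of the best iterate under white noise is determined for every index function, up to constants independent of that function. It equals the minimax error times an explicit loss factor, and the weighted discrepancy principle attains it. For individual solutions with exponentially decaying coefficients the error is found together with its exact constant. The order result extends to bounded deterministic noise.

## 1. Setting and notation

Let $T$ be an injective compact operator between real Hilbert spaces. We observe $y^\sigma=Tx^\dagger+\sigma\xi$, where $\xi$ is Gaussian white noise. Following Blanchard and Mathé [3], we work with

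$$z^\sigma:=T^*y^\sigma=Ax^\dagger+\sigma\zeta,\qquad A:=T^*T,\qquad \zeta=\sum_j\sqrt{t_j}\,\xi_ju_j. \tag{1}$$

Here $t_1\ge t_2\ge\dots$ are the eigenvalues of $A$, the $u_j$ are orthonormal eigenvectors, and the $\xi_j$ are independent standard normal variables. We write $x_j^\dagger,z_j^\sigma,\zeta_j$ for coefficients in this basis, and $P_t$ for the spectral projection of $A$ belonging to $(0,t]$.

**Assumption 1.** There are $p>1$ and $c,C>0$ such that $t_j\le Cj^{-p}$ and $t_j-t_{j+1}\ge cj^{-p-1}$ for all $j$.

Thus $t_j\asymp j^{-p}$, and $A$ is of trace class. Numerical differentiation on $L^2(0,1)$ is an example, with $p=2$. We put

$$\vartheta:=\frac{p+1}{2p}\in(1/2,1).$$

Conjugate gradient (**cg**) iteration is order optimal under every Hölder source condition. This is due to Nemirovskii [10] for deterministic noise, see also [4], and white noise is treated in [3, 6]. The studies [2, 3] admit general index functions, provided these are majorized by some power $\mu$, and [3, Remark 15] notes that the bounds deteriorate as $\mu$ grows. Spectral cut-off needs no such restriction. We ask whether the restriction belongs to the proofs or to the method, and what the error of **cg** is without it.

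It belongs to the method. Theorem 1 gives the exact order of the error for every index function. As corollaries we characterize order optimality and find the true dependence on $\mu$. Theorem 2 gives exact constants for individual supersmooth solutions, and Theorem 3 covers deterministic noise. The proofs of the theorems are collected in Section 6.

Saturation and converse results are well developed for linear schemes, see [5, 9]. For **cg** the closest results appear to be those in [6, 7], which bound the prediction error from above by that of gradient flow. We know of no earlier result showing that **cg** loses the optimal order for smooth solutions, whatever the stopping rule.

## 2. Regularization schemes

### 2.1. Gradient type schemes

**Definition 1.** Let $\mathcal G$ be the set of polynomials $q(t)=\prod_{i=1}^N(1-s_it)$ with arbitrary $N$ and *steps* $s_i\ge0$. Let $\overline{\mathcal G}$ consist of the functions $e^{-at}q(t)$ with $a\ge0$ and $q\in\mathcal G$. We call $\ell(q):=-q'(0)$ the *length* of $q$, and we denote its smallest zero by $\theta(q)\in(0,\infty]$.

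To $q\in\mathcal G$ we assign the reconstruction $x_q^\sigma:=g_q(A)z^\sigma$, where $g_q(t):=(1-q(t))/t$. With $\ell=\ell(q)$ we have $\theta(q)\ge1/\ell$. For $0<t\le\theta(q)$ we have $\max\{0,1-\ell t\}\le q(t)\le e^{-\ell t}$, and hence

$$\frac{\ell}{1+\ell t}\le g_q(t)\le\min\{\ell,1/t\}. \tag{2}$$

It also follows that

$$1-q(t)^2\le\min\{1,2\ell t\},\qquad t>0. \tag{3}$$

The error has the coefficients

$$\langle x_q^\sigma-x^\dagger,u_j\rangle=\bigl(\sigma\zeta_j-q(t_j)z_j^\sigma\bigr)/t_j. \tag{4}$$

### 2.2. Conjugate gradient iteration

As in [3], the iterate $x_k^\sigma$ minimizes $\|z^\sigma-Ax\|$ over $\operatorname{span}\{z^\sigma,\dots,A^{k-1}z^\sigma\}$. Thus $z^\sigma-Ax_k^\sigma=r_k(A)z^\sigma$, where $r_k$ is the polynomial described next, for the measure $\nu=\sum_j(z_j^\sigma)^2\delta_{t_j}$.

**Fact 1** (see [4, Chapters 2 and 3]). *Let $\nu$ be a finite measure on $(0,t_1]$ with at least $k$ points of support. Let $r_k$ minimize $\int f^2d\nu$ among polynomials of degree at most $k$ with $f(0)=1$, and let $\Delta_k$ be the minimum.*

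1. *We have $\int r_kf\,d\nu=\Delta_kf(0)$ whenever $\deg f\le k$. In particular, $r_k$ is the $k$th orthogonal polynomial for $t\,d\nu$.*
2. *The polynomial $r_k$ has $k$ simple zeros in $(0,t_1]$, strictly interlacing with those of $r_{k-1}$. If the support has exactly $k+1$ points, then the zeros separate them.*
3. *We have $\Delta_k\le\nu((0,\theta(r_k)])$.*

Item 3 is Nemirovskii's inequality. It follows from item 1 with $f=r_k/(1-t/\theta(r_k))$.

Let $\mathcal N(\lambda):=\operatorname{Tr}[(A+\lambda)^{-1}A]$ be the effective dimension, and let $\varrho_\lambda(t):=(t+\lambda)^{-1/2}$.

**Definition 2** (weighted discrepancy principle). Given $\tau,\lambda>0$, let $k_{DP}$ be the first $k\ge0$ for which

$$\|\varrho_\lambda(A)(z^\sigma-Ax_k^\sigma)\|\le\tau\sigma\sqrt{\mathcal N(\lambda)}.$$

This is the regular stop of [3, Definition 7]. The emergency stop used there will not be needed.

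*Remark 1.* Our upper bounds concern the iterates $x_k^\sigma$. The lower bounds hold for the best $q\in\mathcal G$, even if it is chosen with knowledge of $x^\dagger$ and $\zeta$. They therefore cover every stopping rule. They also cover the variant CGNE studied in [6, 10], whose residual polynomials belong to $\mathcal G$.

## 3. Error bounds under general source conditions

### 3.1. The benchmark

An *index function* $\psi$ is continuous and non-decreasing, positive on $(0,\infty)$, constant beyond $t_1$, and satisfies $\psi(0)=0$. It is *majorized by the power* $\mu$ if $\psi(t)/t^\mu$ is non-increasing. The source set is $A_\psi:=\{\psi(A)v:\|v\|\le1\}$.

The a priori parameter $\lambda_*$ of [3] solves $\psi(\lambda)=\sigma\sqrt{2\mathcal N(\lambda)/\lambda}$. We assume that $\sigma$ is so small that $\lambda_*\le t_1$. Since $\mathcal N(\lambda)\asymp\lambda^{-1/p}$ on $(0,t_1]$, we have

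$$\psi(\lambda_*)\asymp\sigma\lambda_*^{-\vartheta}. \tag{5}$$

This is the minimax order on $A_\psi$ for every $\psi$. Indeed, spectral cut-off at $\lambda_*$ has mean squared error at most $2\psi(\lambda_*)^2$. Conversely, for small $c$ the set $A_\psi$ contains all vectors $\sum_{t_j\ge\lambda_*}\pm c\sigma t_j^{-1/2}u_j$. If the signs are random, any estimator misjudges each of them with probability bounded away from zero.

### 3.2. Main error bound

**Definition 3.** The *loss factor* of $\psi$ at $\lambda\in(0,t_1]$ is

$$M_\psi(\lambda):=1+\max_{j:\ t_j\ge\lambda}\ \frac{\lambda}{t_j}\,\min\Bigl\{j,\ \log\frac{\psi(t_j)}{\psi(\lambda)}\Bigr\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $k_{DP}$ be obtained with $\lambda=\lambda_*$ and any $\tau>0$. There are constants $c,C>0$, depending only on $A$ and $\tau$, such that for every index function $\psi$*

$$\sup_{x^\dagger\in A_\psi}\mathbb E\bigl[\|x^\dagger-x^\sigma_{k_{DP}}\|^2\bigr]^{1/2}\le C\,\psi(\lambda_*)\,M_\psi(\lambda_*)^{\vartheta}$$

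*and*

$$\sup_{x^\dagger\in A_\psi}\mathbb E\Bigl[\inf_{q\in\mathcal G}\|x^\dagger-x^\sigma_q\|\Bigr]\ge c\,\psi(\lambda_*)\,M_\psi(\lambda_*)^{\vartheta}.$$

The two terms in the loss factor correspond to two ways of removing the bias near $t_j$. Damping it by $e^{-n}$ costs length of order $n/t_j$, whereas placing a zero at each of the first $j$ eigenvalues costs length of order $j/t_j$. By (2), any length spent amplifies the noise at the small eigenvalues.

**Corollary 1.** *Under Assumption 1 the following are equivalent.*

1. *The best* **cg** *iterate attains the minimax order on $A_\psi$ as $\sigma\to0$.*
2. *We have $\sup_{t>0}\psi(2t)/\psi(t)<\infty$.*
3. *There is an index function $\tilde\psi\asymp\psi$ which is majorized by a power.*

*Proof.* By Theorem 1, item 1 says that $M_\psi$ is bounded near zero. For small $\lambda$ there is an eigenvalue $t_j\in[2\lambda,C\lambda]$, and its index tends to infinity as $\lambda\to0$. Hence item 1 implies item 2.

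If $\psi(2t)\le2^\mu\psi(t)$ for all $t$, then $\tilde\psi(t):=\sup_{u\ge1}u^{-\mu}\psi(ut)$ lies between $\psi$ and $2^\mu\psi$, and it is majorized by the power $\mu$. Finally, item 3 gives $\log(\psi(t)/\psi(\lambda))\le C+\mu\log(t/\lambda)$ for $t\ge\lambda$, so that $M_\psi$ is bounded. □

**Corollary 2.** *Under Assumption 1, if $\psi$ is majorized by the power $\mu$, then the upper bound in Theorem 1 is at most $C(1+\mu)^\vartheta\psi(\lambda_*)$. For $\psi(t)=t^\mu$ on $(0,t_1]$ and small $\sigma$, the lower bound is at least $c(1+\mu)^\vartheta\psi(\lambda_*)$. The constants do not depend on $\mu$.*

*Proof.* We have $M_\psi\le1+\mu/e$. For the lower bound, use an eigenvalue in $[2\lambda_*,C\lambda_*]$. □

*Example 1.* Let $\psi(t)=\exp(-t^{-\gamma/p})$ on $(0,t_1]$, with $\gamma>0$, and put $L=\log(1/\sigma)$. Then $\lambda_*\asymp L^{-p/\gamma}$ and $M_\psi(\lambda_*)\asymp\min\{L,L^{1/\gamma}\}$. For $p=2$ and $\gamma=1$ the minimax rate is $\sigma L^{3/2}$, while the best **cg** iterate has the rate $\sigma L^{9/4}$.

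*Remark 2.* The separation in Assumption 1 cannot be dropped. If $t_j=2^{-p\lfloor\log_2j\rfloor}$, then a polynomial of length $O(1/\lambda_*)$ vanishes at all eigenvalues above $\lambda_*$. Using it as the test function in § 6.3 gives the bound $C\psi(\lambda_*)$ for every $\psi$. Thus the decay rate of the singular numbers alone does not decide whether **cg** saturates.

## 4. Exact constants for supersmooth solutions

The loss also occurs for fixed solutions, and there it can be computed exactly.

**Assumption 2.** We have $t_j=j^{-p}$ and $|x_j^\dagger|=\exp(-(\omega+o(1))j^\gamma)$, where $p>1$ and $\omega,\gamma>0$. No coefficient $x_j^\dagger$ vanishes.

Put $\kappa:=\gamma/p$. For an interval $J=[a,b]\subset(0,\infty)$ let $\nu_J$ be the arcsine distribution on $J$. Let $G_J$ be the Green function, which vanishes on $J$ and equals $\operatorname{arcosh}\bigl(|a+b-2u|/(b-a)\bigr)$ at other real $u$. For each ratio $b/a$ there is exactly one $J$ with

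$$\int_0^aG_J(u)\,d(u^\kappa)=\omega. \tag{6}$$

Among these intervals, exactly one satisfies $\int u^\kappa d\nu_J(u)=1$. Indeed, the quotient of the integral in (6) by this integral is scale invariant, and it decreases strictly and continuously from $\infty$ to $0$ as $b/a$ grows. We denote this interval by $J_*=[a_*,b_*]$.

Define

$$\Lambda(L):=H\,L^{(p+\min\{\gamma,1\})/\gamma},$$

where

$$H:=\begin{cases}\dfrac{\kappa}{2(\kappa+1)}\left(\dfrac{\Gamma(\kappa+1)\Gamma(3/2)}{\omega\,\Gamma(\kappa+3/2)}\right)^{1/\kappa},&\gamma<1,\\[3mm] \dfrac{1}{(p+1)\sqrt{a_*b_*}\;G_{J_*}(0)^{p+1}},&\gamma=1,\\[3mm] \dfrac{\omega^{-(p+1)/\gamma}}{p+1},&\gamma>1.\end{cases}$$

Finally, let $K>0$ be given by

$$K^2:=\frac1p\int_0^\infty(1-e^{-u})^2u^{-2-1/p}\,du=\frac{p}{p+1}\,(2^{1+1/p}-2)\,\Gamma(1-1/p).$$

**Theorem 2.** *Suppose that Assumption 2 holds, and put $L=\log(1/\sigma)$. Let $k_{DP}$ be obtained with any fixed $\tau>0$ and any $\lambda\asymp L^{-p/\gamma}$. Then, for almost every $\zeta$, as $\sigma\to0$,*

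$$\|x^\dagger-x^\sigma_{k_{DP}}\|\ \sim\ \inf_k\|x^\dagger-x_k^\sigma\|\ \sim\ \inf_{q\in\mathcal G}\|x^\dagger-x_q^\sigma\|\ \sim\ K\sigma\,\Lambda(L)^\vartheta.$$

So the weighted discrepancy principle is asymptotically as good as the best iterate, including the constant, and neither $\tau$ nor the constant in $\lambda$ needs tuning. However, spectral cut-off reconstructs the same solution with error $O(\sigma L^{p\vartheta/\gamma})$, which is smaller by a power of $L$.

*Remark 3.* The three regimes reflect the competition between the two terms in $M_\psi$. The proof uses mixtures of arcsine laws, whose density is limited by that of the eigenvalues. This idea comes from the theory of extremal polynomials on discrete sets [8, 11], which was applied to the superlinear convergence of **cg** in [1]. In that theory the degree is prescribed. Here the length is minimized over all degrees, and Lemma 6.2 provides the link.

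## 5. Extension to bounded deterministic noise

Suppose that $z^\delta=Ax^\dagger+\varepsilon$ with $\|A^{-1/2}\varepsilon\|\le\delta$. This is the classical model $\|y^\delta-Tx^\dagger\|\le\delta$. Let $\lambda_*\le t_1$ solve $\sqrt\lambda\,\psi(\lambda)=\delta$. Then spectral cut-off has error at most $2\psi(\lambda_*)$ on $A_\psi$. For $\tau\ge3$, let $k_{DP}$ be the first $k$ with $\|A^{-1/2}(z^\delta-Ax_k^\delta)\|\le\tau\delta$. This rule does not use $\psi$.

**Theorem 3.** *Under Assumption 1, with suprema taken over $x^\dagger\in A_\psi$ and all such $\varepsilon$,*

$$\sup\|x^\dagger-x^\delta_{k_{DP}}\|\ \asymp\ \sup\inf_{q\in\mathcal G}\|x^\dagger-x_q^\delta\|\ \asymp\ \psi(\lambda_*)\sqrt{M_\psi(\lambda_*)}.$$

*The constants depend only on $A$ and $\tau$.*

Consequently, both corollaries hold in this setting, with $\vartheta$ replaced by $1/2$.

## 6. Proofs

### 6.1. Two lemmata on the length

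**Lemma 6.1.** *In the setting of Fact 1, suppose that $\Delta_k>0$. Then every $q\in\overline{\mathcal G}$ satisfies*

$$\int\frac{q^2-r_k^2}{t}\,d\nu\ \ge\ 2\Delta_k\bigl(\ell(r_k)-\ell(q)\bigr).$$

*Proof.* By approximating $e^{-at}$ with $(1-at/N)^N$, we may assume that $q\in\mathcal G$. For polynomials with $f(0)=1$ put

$$F(f):=\int\frac{f^2-1}{t}\,d\nu-2\Delta_kf'(0).$$

We must show that $F(q)\ge F(r_k)$. If $\deg h<k$, then Fact 1(1) gives $F(r_k+th)-F(r_k)=\int th^2d\nu\ge0$. This settles the case $\deg q\le k$.

Now fix $N$ and minimize $F$ over all $(s_1,\dots,s_N)\in[0,\infty)^N$. By (3),

$$F(q)\ge2\Delta_k\ell(q)-\int\min\{1/t,2\ell(q)\}\,d\nu,$$

and by dominated convergence the integral is $o(\ell(q))$ as $\ell(q)\to\infty$. Hence a minimizer $q$ exists. Let $s_1,\dots,s_n$ be its positive steps. It suffices to prove that $n\le k$, and we may assume that $n\ge1$.

Put $q_i:=q/(1-s_it)$. Stationarity in $s_i$ reads $\int qq_i\,d\nu=\Delta_k$. In particular $\int tq_i^2d\nu>0$. The steps are distinct: if $s_i=s_l$, then replacing them by $s_i\pm u$ changes $F$ by $-2u^2\int tq_i^2d\nu+O(u^4)$, which is negative for small $u$. Therefore the $q_i$ form a basis of the polynomials of degree less than $n$.

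Let $\mathcal L(f):=\int f\,d\nu-\Delta_kf(0)$. Stationarity now gives $\mathcal L(qh)=0$ whenever $\deg h<n$. For $i\ne l$ the product $q_iq_l$ is of this form, so $\mathcal L(q_iq_l)=0$. Moreover, $q_i^2=qq_i+s_itq_i^2$ yields $\mathcal L(q_i^2)>0$. Thus $\mathcal L(h^2)>0$ for every $h\neq0$ of degree less than $n$. Since $\mathcal L(r_k^2)=0$, we conclude that $n\le k$. □

**Lemma 6.2.** *Let $t_1\ge v_1>\dots>v_n>0$ with $n\ge2$, and put $w_i:=\prod_{l\ne i}|1-v_i/v_l|$. If $q\in\mathcal G$ and $\ell(q)\le\sum_{i<n}1/v_i$, then $|q(v_i)|\ge w_i/n$ for some $i$.*

*Proof.* Take $\nu=\sum_iv_iw_i^{-2}\delta_{v_i}$. The zeros of $r_{n-1}$ separate the $v_i$, so $\ell(r_{n-1})\ge\ell(q)$. Lagrange interpolation at zero gives $1\le\sum_i|r_{n-1}(v_i)|/w_i$. By Lemma 6.1 and the Cauchy–Schwarz inequality,

$$\sum_i\frac{q(v_i)^2}{w_i^2}\ge\sum_i\frac{r_{n-1}(v_i)^2}{w_i^2}\ge\frac1n.\qquad\square$$

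### 6.2. Point-wise error bound

**Proposition 1.** *Apply* **cg** *to $z=Ax^\dagger+\varepsilon$, with iterates $x_k$. Let $0<\beta\le\lambda$ and $0<\eta\le1$. Let $q\in\overline{\mathcal G}$ satisfy $|q(t_j)|\le1$ for all $j$, and put*

$$B:=\|q(A)x^\dagger\|+\|P_\beta x^\dagger\|+2\|(A+\beta)^{-1}\varepsilon\|.$$

*If $k=0$ or $\Delta_{k-1}>4\beta^2B^2/\eta$, then*

$$\ell(r_k)\le(1+\eta)\ell(q)+4/\beta,\qquad\theta(r_k)\ge\beta/3, \tag{7}$$

*and*

$$\|x^\dagger-x_k\|\le\|g_{r_k}(A)P_{\beta/3}\varepsilon\|+2B+\frac{4\sqrt\lambda}{\beta}\|\varrho_\lambda(A)r_k(A)z\|. \tag{8}$$

*Proof.* For (7) we may assume that $k\ge1$. Let $\tilde q(t):=q(t)e^{-t/\beta}$. Since $e^{-t/\beta}\le\beta/(t+\beta)$, we have $\|\tilde q(A)z\|\le\beta B$. Also $\|P_\beta z\|\le\beta B$.

Suppose that $\ell:=\ell(r_{k-1})\ge(1+\eta)\ell(\tilde q)$, so that $\ell\ge1/\beta$. We apply Lemma 6.1, split the integral at $\beta$, and use (3) on the lower part. This gives

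$$\frac{2\eta\ell}{1+\eta}\,\Delta_{k-1}\le2\ell\|P_\beta z\|^2+\frac{\|\tilde q(A)z\|^2}{\beta}\le3\ell\beta^2B^2,$$

contrary to the hypothesis. Hence $\ell(r_{k-1})\le(1+\eta)\ell(q)+2/\beta$.

The last step is handled by the classical argument from [4, 10]. Since $\Delta_{k-1}>4\|P_\beta z\|^2$, Fact 1(3) shows that $\theta(r_{k-1})>\beta$. Write

$$r_{k-1}-r_k=s\,t\,h,\qquad h(0)=1,\qquad s=\ell(r_k)-\ell(r_{k-1})>0.$$

By Fact 1(1), $h$ is the orthogonal polynomial of degree $k-1$ for $t^2d\nu$, so $h\in\mathcal G$. The same fact gives $s\int th^2d\nu=\Delta_{k-1}-\Delta_k$. Interlacing implies that $r_k<r_{k-1}$ on $(0,\theta(r_{k-1}))$. Hence $h$ has no zero there, and $0\le h\le1$ on $(0,\beta]$. Therefore

$$\Delta_{k-1}\le\int h^2d\nu\le\|P_\beta z\|^2+\frac{\Delta_{k-1}}{\beta s},$$

which yields $s\le2/\beta$. Interlacing also gives $1/\theta(r_k)\le1/\theta(r_{k-1})+s\le3/\beta$. This proves (7).

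On the range of $P_{\beta/3}$ the error is $g_{r_k}(A)\varepsilon-r_k(A)x^\dagger$, and $0\le r_k\le1$ there. For $t>\beta/3$ we use (4), together with $1/t\le4/(t+\beta)$ and $\sqrt{t+\lambda}/t\le4\sqrt\lambda/\beta$. This gives (8). □

The noise enters only through the following lemma.

**Lemma 6.3.** *Suppose that $t_j\asymp j^{-p}$. Then*

$$Z:=1+\sup_{t>0}t^\vartheta\|(A+t)^{-1}\zeta\|$$

*has finite moments of all orders, and $Y:=\inf_{0<t\le t_1}t^{\vartheta-1}\|P_t\zeta\|$ is almost surely positive. If $t_j=j^{-p}$, then almost surely, uniformly over bounded non-increasing functions $f\ge0$,*

$$\|f(A)P_{t_0}\zeta\|^2=\frac{1+o(1)}p\int_0^{t_0}f(t)^2t^{-1/p}\,dt\qquad\text{as }t_0\to0. \tag{9}$$

*Proof.* We have $\sum_jt_j/(t_j+t)^2\le Ct^{-2\vartheta}$. Summation over dyadic blocks of indices thus gives $(Z-1)^2\le C\sup_nn^{-1}\sum_{j\le n}\xi_j^2$. These averages form a reverse martingale, so Doob's inequality gives all moments.

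The claim on $Y$ follows from $\sum_{j\ge n}t_j\xi_j^2\ge t_{2n}\sum_{j=n}^{2n}\xi_j^2$ and the strong law of large numbers. For $t_j=j^{-p}$, the strong law and summation by parts give $\|P_t\zeta\|^2\sim t^{1-1/p}/(p-1)$ as $t\to0$. Integrating over the level sets of $f^2$ yields (9). □

We record two consequences of the definitions. First,

$$|\zeta_j|/t_j\le2Zt_j^{-\vartheta}. \tag{10}$$

Secondly, since $\varrho_\lambda\le\lambda^{-1/2}$, the index $k=k_{DP}$ from Definition 2 satisfies $k=0$ or

$$\sqrt{\Delta_{k-1}}>\tau\sigma\sqrt{\lambda\mathcal N(\lambda)}\asymp\sigma\lambda^{1-\vartheta}. \tag{11}$$

### 6.3. Proof of Theorem 1

We abbreviate $\lambda=\lambda_*$, $M=M_\psi(\lambda)$, $R=\psi(\lambda)$ and $l_j=\log(\psi(t_j)/R)$. No constant below depends on $\psi$ or $\sigma$.

*Upper bound.* Let $m$ be the largest $j$ with $j\le l_j$, and let $m=0$ if there is none. We use the test function

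$$q(t):=e^{-Mt/\lambda}\prod_{j\le m}(1-t/t_j).$$

If $m\ge1$, then $\sum_{j\le m}1/t_j\le m/t_m\le M/\lambda$. Hence $\ell(q)\le2M/\lambda$ in any case. For $j>m$ we have $l_j\le Mt_j/\lambda$, so that $0\le q(t_j)\le\min\{1,e^{-l_j}\}$. Thus $\|q(A)x^\dagger\|\le R$ on $A_\psi$.

We apply Proposition 1 with $\eta=1$ and $\beta=c\lambda Z^{-1/(1-\vartheta)}$. By (5),

$$B\le2R+2\sigma Z\beta^{-\vartheta}\le C\sigma Z\beta^{-\vartheta}.$$

For small $c$, the hypothesis at $k=k_{DP}$ therefore follows from (11). Now (7) gives $\ell(r_k)\le8M/\beta$. From (2) and (8) we obtain

$$\|x^\dagger-x_k^\sigma\|\le2\sigma Z(8M/\beta)^\vartheta+2B+C\sigma\lambda^{1-\vartheta}/\beta\le CZ^{1/(1-\vartheta)}RM^\vartheta.$$

Lemma 6.3 completes this part.

*Lower bound.* Choose $Z_0,Y_0>0$ such that the event $\{Z\le Z_0,\ Y\ge Y_0\}$ has probability at least $1/2$. We work on this event. By (5) and (10), $\sigma|\zeta_i|/t_i\le CR$ whenever $t_i\ge\lambda$.

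We first find a non-random $x^\dagger\in A_\psi$ with $P_{\lambda/2}x^\dagger=0$, and a number $\ell_0\asymp M/\lambda$, such that

$$\|x^\dagger-x_q^\sigma\|\ge cRM\qquad\text{whenever }\ell(q)\le\ell_0. \tag{12}$$

Let $M_0$ be a large constant, and suppose first that $M>M_0$. Let $j$ attain the maximum in Definition 3, and put $n_0:=\min\{j,l_j\}$. Then $n_0/t_j=(M-1)/\lambda$, and in particular $n_0\ge M-1$.

For $2\le n\le j/4$ consider the set $I$ of indices $j-i\lfloor j/(2n)\rfloor$, $0\le i<n$. By Assumption 1, the corresponding eigenvalues lie in $[t_j,Ct_j]$ and are at least $ct_j/n$ apart. Their weights in Lemma 6.2 satisfy

$$w_i\ge(c/n)^{n-1}(i-1)!\,(n-i)!\ge e^{-C_1n},$$

with $C_1>0$ independent of $n$ and $j$. We fix $n:=\lfloor n_0/(2C_1+4)\rfloor$, which is at least $2$ for large $M_0$, and we put

$$x^\dagger:=\psi(t_j)\,n^{-1/2}\sum_{i\in I}u_i,\qquad\ell_0:=\frac{n-1}{\max_{i\in I}t_i}\asymp\frac M\lambda.$$

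If $\ell(q)\le\ell_0$, then Lemma 6.2 provides $i\in I$ with $|q(t_i)|\ge e^{-C_1n}/n$. Since $\psi(t_j)\ge Re^{n_0}$, formula (4) shows that the error is at least

$$n^{-3/2}e^{n_0-C_1n}R-2CR\ge(e^{n_0/2}-2C)R\ge MR,$$

provided that $M_0$ is large enough. This fixes $M_0$.

If $M\le M_0$, take $x^\dagger=Ru_j$, where $t_j$ is the smallest eigenvalue not below $\lambda$. Then $t_j\le C\lambda$ and $|z_j^\sigma|\le C\lambda R$. By (2), the $j$th coefficient of $x_q^\sigma$ is at most $R/2$ whenever $\ell(q)\le\ell_0:=c/\lambda$, with $c$ small. So (12) holds in both cases.

Now let $\ell:=\ell(q)>\ell_0$, and put $t:=\min\{1/\ell,\lambda/2\}$. Then $t\ge c/\ell$, and $g_q\ge\ell/2$ on $(0,t]$ by (2). Since $P_tx^\dagger=0$,

$$\|x^\dagger-x_q^\sigma\|\ge\tfrac12\sigma\ell\|P_t\zeta\|\ge c\sigma\ell^\vartheta\ge cRM^\vartheta. \tag{13}$$

Together with (12) this proves the lower bound. □

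### 6.4. Proof of Theorem 2

#### 6.4.1. The least admissible length

Call $q$ *admissible at level* $L$ if $\log|q(t_j)|\le\omega j^\gamma-L$ for all $j$ with $\omega j^\gamma\le L$.

**Lemma 6.4.** *Let $t_j=j^{-p}$ and $\eta>0$. For all large $L$ the following hold.*

1. *Some admissible $q\in\overline{\mathcal G}$ satisfies $\ell(q)\le(1+\eta)\Lambda(L)$ and $|q(t_j)|\le1$ for all $j$.*
2. *Every admissible $q\in\mathcal G$ satisfies $\ell(q)\ge(1-\eta)\Lambda(L)$.*

*Proof.* Admissibility passes to lower levels, and $\Lambda$ is a power function. Hence we may change the level by $o(L)$. Let $m$ be the largest integer with $\omega m^\gamma\le L$. For a suitable set $S\subset\{1,\dots,m\}$, item 1 will follow by considering

$$W(t):=\prod_{i\in S}(1-t/t_i).$$

Item 2 will follow from Lemma 6.2 with the nodes $t_i$, $i\in S$. For $j\le m$ we put $w(j):=\prod_{i\in S\setminus\{j\}}|1-(i/j)^p|$. This is the weight of the node $t_j$ if $j\in S$, and it equals $|W(t_j)|$ otherwise.

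*The case $\gamma>1$.* Take $S=\{1,\dots,m\}$. Then $\ell(W)\sim m^{p+1}/(p+1)\sim\Lambda(L)$, and $W$ satisfies item 1. Moreover,

$$w(j)\ge(j-1)!\,(m-j)!/m^{m-1}\ge(2e)^{-m}.$$

If $q$ is admissible at level $L+3m=L+o(L)$, then $|q(t_j)|\le e^{-3m}<w(j)/m$ on $S$. Lemma 6.2 gives $\ell(q)\ge\ell(W)-m^p$, which proves item 2.

*The case $\gamma\le1$.* Fix $J=[a,b]$ satisfying (6), with $J=J_*$ if $\gamma=1$. Write $G=G_J$ and $n:=L/G(0)$, and define

$$N(y):=\int\min\{n,u^\kappa y^\gamma\}\,d\nu_J(u),\qquad y\ge0.$$

This is the distribution function of the variable $y$ given by $y^p=v^{1/\kappa}/u$, under the measure $dv\,d\nu_J(u)$ on $(0,n)\times J$. It is constant beyond $y_1:=(na^{-\kappa})^{1/\gamma}$. By (6) we have $\omega<a^\kappa G(0)$, so $\omega y_1^\gamma/L$ is a constant less than one.

We use the classical identities

$$\int u^{-1}d\nu_J(u)=(ab)^{-1/2},\qquad\int\log|1-t/u|\,d\nu_J(u)=G(t)-G(0).$$

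The first gives

$$\int y^p\,dN(y)=H_JL^{1+1/\kappa},\qquad H_J:=\frac{\kappa}{(\kappa+1)\sqrt{ab}\;G(0)^{1+1/\kappa}}.$$

With $\bar t_j:=t_jn^{1/\kappa}$, the second gives

$$U(j):=\int\log|1-(y/j)^p|\,dN(y)=-L+j^\gamma\int_0^{\bar t_j}G(u)\,d(u^\kappa).$$

By (6), the difference $D(j):=U(j)-(\omega j^\gamma-L)$ satisfies

$$D(j)\ge0\ \text{ if }\bar t_j\ge a,\qquad D(j)\le0\ \text{ if }\bar t_j\le b,\qquad D(j)\le\frac{2n\bar t_j}{b-a}\ \text{ for all }j. \tag{14}$$

For the last bound, note that $D(j)\le nG(\bar t_j)$ if $\bar t_j>b$, and that $\operatorname{arcosh}u\le u$.

Now let

$$S:=\{1\le j\le y_1:\lfloor N(j)\rfloor>\lfloor N(j-1)\rfloor\}.$$

We have $N'(y)\le\gamma y^{\gamma-1}\int u^\kappa d\nu_J$. This is at most one for $y\ge y_0$, with $y_0$ independent of $L$. Hence the counting function of $S$ differs from $N$ by $O(1)$, uniformly in $y$ and $L$.

For $j\le m$, the function $y\mapsto\log|1-(y/j)^p|$ is monotone and of size $O(\log L)$ on each of $[0,j-\frac12]$ and $[j+\frac12,m+1]$. Its integral against $dN$ over the interval between them is also $O(\log L)$. Integration by parts therefore gives, uniformly in $j\le m$,

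$$\log w(j)=U(j)+O(\log L),\qquad\ell(W)=H_JL^{1+1/\kappa}+O(L^{1/\kappa}). \tag{15}$$

For $j\in S$ we have $\bar t_j\ge a$. By (14) and (15), any $q\in\mathcal G$ which is admissible at level $L+C\log L$, with $C$ large, satisfies $|q(t_j)|<w(j)/\#S$ on $S$. Lemma 6.2 yields

$$\ell(q)\ge\ell(W)-m^p=(H_J-o(1))L^{1+1/\kappa}. \tag{16}$$

Suppose that $\gamma=1$. Then $H_J=H$, so item 2 is proved. If $\bar t_j\ge b$, then $N(y)=y$ on $[0,j]$, so $j\in S$ and $W(t_j)=0$. For the other $j$ we use (14) and (15), and we find that $W$ is admissible at level $L-C\log L$. For large $L$ this implies $|W(t_j)|\le1$ for $j\le y_1$. For $j>y_1$ all factors of $W(t_j)$ lie in $[0,1]$. This proves item 1.

If $\gamma<1$, then by the last bound in (14) the same reasoning applies to $W(t)\exp(-2n^{1+1/\kappa}t/(b-a))$. This function has length

$$\Bigl(1+\frac{2(\kappa+1)\sqrt{ab}}{\kappa(b-a)}+o(1)\Bigr)H_JL^{1+1/\kappa}. \tag{17}$$

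Here the ratio $b/a$ is free. As $b/a\to\infty$ we have $G(0)\sim2\sqrt{a/b}$, and $G(av)/G(0)\to\sqrt{1-v}$ uniformly on $[0,1]$. By (6),

$$\frac{\omega}{a^\kappa G(0)}\to\int_0^1\sqrt{1-v}\,d(v^\kappa)=\frac{\Gamma(\kappa+1)\Gamma(3/2)}{\Gamma(\kappa+3/2)}.$$

Hence $H_J\to H$. Both items follow from (16) and (17) by fixing $b/a$ large enough. □

We now fix $0<\eta<1/2$ and a realization of $\zeta$ for which $Z<\infty$ and (9) holds. Constants may depend on both, and on $x^\dagger$. We repeatedly use that $L^{p/\gamma}=o(\Lambda(L))$, and that for every $C>0$ we have $\log|x_j^\dagger|=-\omega j^\gamma+o(L)$ uniformly in $j^\gamma\le CL$.

#### 6.4.2. Upper bound

Take $q$ from Lemma 6.4(1) at level $(1+\eta)L$. Then $\|q(A)x^\dagger\|\le\sigma$ for small $\sigma$. Put $\beta=c\lambda$ with a small constant $c$. Then also $\|P_\beta x^\dagger\|\le\sigma$, so that $B\le4\sigma Z\beta^{-\vartheta}$. By (11), Proposition 1 applies at $k=k_{DP}$ if $c$ is small enough.

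By (7), all steps $s_i$ of $r_k$ are at most $3/\beta$. For $t\le t_0:=\eta\beta/3$ we thus have $1-s_it\ge e^{-s_it/(1-\eta)}$. Hence $0\le g_{r_k}(t)\le(1-e^{-\bar\ell t})/t$ on $(0,t_0]$, where

$$\bar\ell:=\frac{(1+\eta)^2\Lambda((1+\eta)L)+4/\beta}{1-\eta}.$$

On $(t_0,\beta/3]$ we have $0\le g_{r_k}(t)\le2/(t+t_0)$. This part of the first term in (8), and the other two terms there, are $O(\sigma\lambda^{-\vartheta})$. By (9),

$$\|x^\dagger-x_k^\sigma\|\le(K+o(1))\,\sigma\bar\ell^{\,\vartheta}+O(\sigma\lambda^{-\vartheta}).$$

We divide by $\sigma\Lambda(L)^\vartheta$, let $\sigma\to0$, and then let $\eta\to0$. The upper limit is at most $K$.

#### 6.4.3. Lower bound

It suffices to consider $q\in\mathcal G$ with $\|x^\dagger-x_q^\sigma\|\le K\sigma\Lambda(L)^\vartheta$. Put $L':=(1-\eta)L$, and let $m$ be the largest integer with $\omega m^\gamma\le L'$.

For $j\le m$, the bound (10) gives $\sigma|\zeta_j|/t_j\le e^{-L+o(L)}$, which is at most $|x_j^\dagger|/2$ for small $\sigma$. By (4), $|q(t_j)x_j^\dagger|\le e^{-L+o(L)}$. Thus $q$ is admissible at level $L'$ for small $\sigma$, uniformly in $q$.

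Write $q=q_1q_2$, where $q_2$ collects the steps $s_i\ge2/t_m$. Then $|q_2(t_j)|\ge1$ for $j\le m$, so $q_1$ is admissible as well. Lemma 6.4(2) gives

$$\ell(q_1)\ge\ell_1:=(1-\eta)\Lambda(L').$$

Consequently $0\le q_1(t)\le e^{-\ell_1t}$ for $t\le t_m/2$.

We next show that $q_2$ cannot reduce the noise term. Put $\ell_2:=\ell(q_2)$. If $\ell_2t\le2$, then at most one factor of $q_2(t)$ is negative, so $q_2(t)\le e^{-\ell_2t}$. If $\ell_2t\le4$, then at most three factors are negative, and the product of two negative factors is at most one. So $q_2(t)\le1$ in that case. For $t\le t_m/2$ it follows that

$$|1-q(t)|\ge h(t):=\begin{cases}1-e^{-(\ell_1+\ell_2)t},&\ell_2t\le2,\\ 1-e^{-\ell_1t},&2<\ell_2t\le4,\\ 0,&\ell_2t>4.\end{cases}$$

We claim that

$$\frac1p\int_0^\infty h(t)^2t^{-2-1/p}\,dt\ge K^2\ell_1^{2\vartheta}. \tag{18}$$

For $\ell_2=0$ this is an equality. Otherwise, let $\Phi(v):=\int_0^v(1-e^{-u})^2u^{-2}du$, and integrate $h(t)^2-(1-e^{-\ell_1t})^2$ against $t^{-2}dt$. The positive part is supported in $(0,2/\ell_2]$ and contributes

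$$(\ell_1+\ell_2)\Phi(2+2\ell_1/\ell_2)-\ell_1\Phi(2\ell_1/\ell_2)\ge\ell_2\Phi(2)\ge\tfrac23\ell_2,$$

where we used $1-e^{-u}\ge u/(1+u)$. The negative part is supported in $(4/\ell_2,\infty)$ and has integral at most $\ell_2/4$. The decreasing factor $t^{-1/p}$ preserves this comparison, and (18) follows.

Finally, choose $t_0=ct_m\le t_m/2$ with $c$ so small that $\|P_{t_0}x^\dagger\|\le\sigma$. For $t_j\le t_0$, the $j$th error coefficient has modulus at least $\sigma h(t_j)|\zeta_j|/t_j-2|x_j^\dagger|$. The function $h(t)/t$ is non-increasing, so (9) applies to it. The part of the integral (18) beyond $t_0$ is $O(t_0^{-2\vartheta})=o(\ell_1^{2\vartheta})$. Thus, uniformly in $q$,

$$\|x^\dagger-x_q^\sigma\|\ge(K-o(1))\,\sigma\ell_1^\vartheta-2\sigma.$$

Letting $\sigma\to0$ and then $\eta\to0$ completes the proof of Theorem 2. □

### 6.5. Proof of Theorem 3

We follow § 6.3 with $\sigma=\delta$, $\zeta=\varepsilon/\delta$ and $\vartheta=1/2$. Then (5) holds, and $Z\le3/2$.

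For the upper bound, only (11) needs a new argument. Suppose that the discrepancy exceeds $\tau\delta$ at step $k-1$, and put $t:=\min\{\theta(r_{k-1}),\lambda\}$. Since $\|A^{-1/2}P_\lambda z^\delta\|\le2\delta$, splitting the discrepancy at $t$ gives

$$9\delta^2<4\delta^2+\Delta_{k-1}/t.$$

If $t=\theta(r_{k-1})$, then Fact 1(3) gives $\Delta_{k-1}\le4t\delta^2$, which is a contradiction. Hence $t=\lambda$ and $\Delta_{k-1}>5\lambda\delta^2$, as required. The stopping index is finite by (7), because $\ell(r_k)\ge k/t_1$. In (8) we use $\varrho_\lambda(t)\le t^{-1/2}$.

For the lower bound, the proof of (12) used only $Z\le Z_0$, so it remains valid. Put $t_0:=\min\{1/\ell_0,\lambda/2\}$ and

$$\varepsilon:=c\,\delta\sum_{t_j\le t_0}\frac{t_j}{\sqrt{j\,t_0}}\,u_j.$$

For small $c$ we have $\|A^{-1/2}\varepsilon\|\le\delta$. Moreover, $\|P_t\varepsilon\|\asymp\delta t/\sqrt{t_0}$ for $t\le t_0$. If $\ell(q)>\ell_0$, then the first inequality in (13) bounds the error from below by $c\delta/\sqrt{t_0}\ge cR\sqrt M$. □
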